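# No Complete Sahlqvist-style Theorem for LTL on Paths with State Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sahlqvist-style theorem singles out, by their shape, formulas whose validity is a first-order condition. Li and Belardinelli introduced such a class for Linear-time Temporal Logic (LTL) and proposed to look for larger ones. In this paper we establish limits to this programme. We assign atoms to states, and take correspondents in the first-order language of a path, with order of positions and equality of states. In this setting, every recursively enumerable class of formulas with correspondents misses some formula with a correspondent, even up to equivalence. The obstruction appears as soon as one Until in a Sahlqvist formula may be guarded by the disjunction of a negative and a boxed formula. For such formulas, the existence of a correspondent is $\Sigma^0_2$-hard, and it is $\Sigma^0_2$-complete over ultimately periodic paths. Moreover, the length of the shortest correspondent, which is polynomial for Sahlqvist formulas, has no computable bound.

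## 1 Introduction

The validity of a modal formula is a second-order property, as it quantifies over assignments. Sahlqvist's theorem [15] removes these quantifiers for a syntactic class of formulas, and algorithms such as SQEMA [6] reach further. Li and Belardinelli [13] defined a Sahlqvist class for Linear-time Temporal Logic (LTL). Its distinctive clause admits $\beta\,U\,E$ when the *guard* $\beta$ is either a boxed formula or a negative formula.

Their paper ends with two remarks. One proposes finding larger classes. The other infers from Chagrova's theorem [5] that the existence of a correspondent is undecidable for LTL. This inference does not follow, since Chagrova's theorem concerns branching Kripke frames, whereas an LTL formula sees a single path. Moreover, undecidability alone would still allow an effective class that contains every formula with a correspondent up to equivalence.

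**Contribution.** We assign atoms to states, as in the models of [13], and let correspondents speak about the positions of a path, their order, and equality of their states. We call a formula *almost Sahlqvist* if it follows the grammar of [13], except that one guard may be the disjunction of the two permitted kinds. We prove the following.

1. The existence of a correspondent is $\Sigma^0_2$-hard for almost Sahlqvist formulas, so neither it nor its negation is semi-decidable. Over ultimately periodic paths it is $\Sigma^0_2$-complete (Theorem 4.4).
2. A machine $M$ that halts after $t$ steps yields an almost Sahlqvist formula, of length polynomial in $|M|$, whose shortest correspondent has length $\Omega(t/\log(t+|M|))$ (Theorem 4.5).
3. From any recursively enumerable class of LTL formulas with correspondents, one can compute an almost Sahlqvist formula that has a correspondent but is equivalent to no member of the class (Theorem 4.6).

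One construction, with nine atoms, gives all three results. A Sahlqvist formula forces the path to spell out a search tree over its own states, and the levels of the tree follow a computation. The tree must enumerate sets of states, but it may halve its search space whenever the computation emits a signal. With finitely many signals, quantifiers over positions can simulate a quantifier over sets. With frequent signals, the tree can be too small for this.

**Related Work.** The closest results are Chagrova's theorem [5] and its version for finite frames [4]. First-order definability is also undecidable for Datalog queries [9]. Kuperberg [12] proved that definability in positive first-order logic is undecidable for regular languages. These results do not concern validity on a path.

Our correspondence language is first-order logic on data words [3]. Undecidability proofs for data words typically assert that certain values are distinct [3, 7]. Validity cannot assert this, because it is preserved when states are identified. Indeed, equivalence of formulas is decidable in our setting (Lemma 2.3). Our Main Lemma overcomes this difficulty by finding repetition-free lists in paths where repetitions cannot be forbidden.

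Several ingredients are borrowed. Proposition 2.5 is the minimal-assignment argument of [13, 15], and our extra guard has the "positive implies atomic" form studied by van Benthem [2]. Lemma 2.3 uses the canonical-instance argument familiar from constraint satisfaction [8]. Computations are represented by generalized Pascal triangles [11]. Coding sets by elements and translating sentences into circuits are standard in finite model theory [14]. The circuit lower bound is Håstad's [10].

**Structure of the Paper.** Sec. 2 fixes the semantics and the classes of formulas. Sec. 3 associates an almost Sahlqvist formula with a computation. Sec. 4 proves the Main Lemma and the three theorems.

## 2 Preliminaries: LTL on Paths

In this section we recall LTL, define correspondence, and introduce almost Sahlqvist formulas.

### 2.1 Syntax and Semantics

Formulas are built from atoms, $\top$ and $\bot$ using $\neg,\wedge,\vee,X,F,G,U$. A *path* is an infinite sequence $w=w_0w_1\ldots$ of states. Every such sequence is a path of some serial transition system, so we leave the system implicit.

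An *assignment* $h$ maps atoms to sets of states, and atom $p$ is true at position $i$ iff $w_i\in h(p)$. The operators have their usual meaning [1]. In particular, $\phi\,U\,\psi$ is true at $i$ iff $\psi$ is true at some $j\ge i$ and $\phi$ is true throughout $[i,j)$. A formula is *valid on* $w$ if it is true at position $0$ under every assignment.

### 2.2 Correspondence

We view $w$ as the structure $(\mathbb N,<,\sim)$, where $i\sim j$ iff $w_i=w_j$.

**Definition 2.1 (Correspondence).** A first-order sentence over $\{<,\sim\}$ is a *correspondent* of $\phi$ over a class of paths if, within that class, it holds exactly where $\phi$ is valid. If no class is mentioned, we mean all paths. Two formulas are *path-equivalent* if they are valid on the same paths.

**Remark 2.2.** Equality of states is needed even for Sahlqvist formulas: $\neg(q\wedge\neg Xq)$ is valid on $w$ iff $w_0=w_1$. Although the models of [13] assign atoms to states, the second-order translation there lets predicates range over arbitrary sets of paths. That gives a different notion of validity, about which we make no claim. Also, [13] defines Until through the suffix order. The formulas we construct are valid only on eventually constant paths, where that definition agrees with the usual one.

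**Lemma 2.3.** *Path-equivalence of LTL formulas is decidable.*

*Proof.* Let $\phi$ have atoms $\bar p$. Let $\Psi$ be the conjunction of the finitely many instances of $\psi$ obtained by substituting Boolean functions of $\bar p$ for its atoms. We claim that $\phi$ is valid on every path validating $\psi$ iff $\Psi\to\phi$ is true on every word over the alphabet $2^{\bar p}$. The latter is decidable [16].

The right-to-left direction holds because Boolean substitutions preserve validity on a path. Conversely, let a word $u$ satisfy $\Psi$, and regard $u$ as a path whose states are its letters. Every assignment on this path is given by a Boolean substitution, so the path validates $\psi$. It therefore validates $\phi$, and in particular the word $u$ satisfies $\phi$. ∎

### 2.3 Sahlqvist Formulas

A *boxed* formula $A$ is an atom preceded by a possibly empty string of $X$s and $G$s. A *positive* formula contains no negation. A *negative* formula $N$ is the negation of a positive one.

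**Definition 2.4.** Following [13], *untied* formulas are given by
$$E::=A\mid N\mid E\wedge E\mid \beta\,U\,E,\qquad \beta::=A\mid N,$$
and a *Sahlqvist formula* is a conjunction of negated untied formulas. An *almost Sahlqvist formula* is defined in the same way, except that one occurrence of a guard $\beta$ in the whole formula may have the form $N\vee A$.

We freely put $X$ in front of untied formulas, since it can be pushed inside all connectives. We also use conjunctions of guards, since $(\beta\wedge\beta')\,U\,E$ is equivalent to $(\beta\,U\,E)\wedge(\beta'\,U\,E)$.

**Proposition 2.5 (after [13]).** *Every Sahlqvist formula has a computable correspondent of polynomial length.*

*Proof.* It suffices to treat $\neg E$ with $E$ untied. Translate $E$ into first-order logic, and move to the front the existential variables $\bar\imath$ that witness its clauses $\beta\,U\,E'$. What remains is a conjunction of:

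- order constraints on $\bar\imath$;
- requirements $\forall j\,(\xi(\bar\imath,j)\to w_j\in h(p))$, with $\xi$ first-order over $<$, coming from boxed formulas and boxed guards;
- conditions preserved when $h$ shrinks, coming from negative formulas and negative guards.

For fixed $\bar\imath$, there is a least assignment meeting the requirements. It makes $p$ true at $j$ iff $\exists j'\,(j'\sim j\wedge\bigvee\xi(\bar\imath,j'))$, where the disjunction ranges over the requirements on $p$. If any assignment satisfies the conjunction, then this one does. Substituting it and negating gives the correspondent. ∎

## 3 Almost Sahlqvist Formulas for Computations

A path carries no labels. We therefore first encode labelled records by equalities of states (Sec. 3.1 and 3.2). We then use records to describe a computation (Sec. 3.3 and 3.4).

### 3.1 Codes and Patterns

Fix a set $\Lambda=\{1,\dots,K\}$ of *labels* and put $R=K+6$. For $\Delta\subseteq\Lambda$ we write $\overline\Delta=\Lambda\setminus\Delta$, and we identify a label with its singleton.

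Given distinct states $\mathbf a,\mathbf b$, the *record* with label $k$ and *datum* $d$ is the following word of length $R$:
$$\langle k,d\rangle=\mathbf a\,\mathbf a\,\mathbf b\;d\;\mathbf b^{k}\,\mathbf a\,\mathbf b^{K+1-k}.$$
The datum can be any state, including $\mathbf a$ or $\mathbf b$. A record ends in $\mathbf b$ and contains $\mathbf{aa}$ only at its start. Hence two occurrences of records cannot overlap. A *code* is a path $\mathbf{ab}\,r_1\cdots r_n\,\mathbf a^\omega$, where $n\ge1$ and the $r_i$ are records.

**Definition 3.1 (Patterns).** *Positive record formulas* $P$ and *patterns* $E$ are given by
$$\begin{aligned}
P&::=p\mid\Delta\mid P\wedge P\mid P\vee P\mid XP\mid P\,U\,P,\\
E&::=p\mid\Delta\mid\neg P\mid E\wedge E\mid XE\mid \Delta\,U\,E\mid(\Delta\wedge\widehat p\,)\,U\,E.
\end{aligned}$$
Here $\Delta\subseteq\Lambda$, and $p$ is any atom other than two reserved atoms $a,b$. These formulas are evaluated on the sequence $r_1,\dots,r_n$. At a record:

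- $\Delta$ is true iff its label is in $\Delta$;
- $p$ is true iff its datum is in $h(p)$;
- $\widehat p$ is true iff its datum, $\mathbf a$ and $\mathbf b$ are all in $h(p)$.

The operators $X$ and $U$ move from record to record, and $X\psi$ is false at $r_n$. We write $FE$ for $\Lambda\,U\,E$. A code *avoids* $E$ if no assignment makes $E$ true at $r_1$.

### 3.2 Translation

An assignment on $w$ is *standard* if $h(a)=\{w_0\}$ and $h(b)=\{w_1\}$. Put
$$\mathrm{no}(\psi)=\neg(a\wedge Xb\wedge\neg Xa\wedge X^2\psi).$$
Suppose that $a$ and $b$ occur only negatively in $\psi$. By monotonicity, $\mathrm{no}(\psi)$ is then valid on $w$ iff either $w_0=w_1$, or $\psi$ is false at position $2$ under every standard assignment.

**Lemma 3.2 (Translation).** *There are Sahlqvist formulas $\chi$, and $\chi_E$ for each pattern $E$, such that:*

1. *all of them are valid on every path with $w_0=w_1$;*
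2. *a path with $w_0\ne w_1$ validates $\chi$ iff it is a code;*
3. *a code validates $\chi_E$ iff it avoids $E$.*

*Proof.* Let $\mathrm{lab}_k$ be the conjunction of formulas $X^ja$ and $X^jb$ that spells out $\langle k,d\rangle$ at all offsets $j\neq3$. Put
$$\mathrm{rec}=\bigvee_{k\in\Lambda}\mathrm{lab}_k,\qquad \mathrm{off}=\bigvee_{0<j<R}X^j\mathrm{rec}\ \vee\ X^{R-1}Ga.$$
On a code with a standard assignment, $\mathrm{rec}$ holds exactly at the starts of the $r_i$, and $\mathrm{off}$ holds exactly at all other positions. Both formulas are positive.

Let $\chi=\mathrm{no}(\neg\mathrm{Fmt})$, where
$$\mathrm{Fmt}=\mathrm{rec}\wedge\Big(\big(\textstyle\bigvee_{j=1}^{R}X^j\mathrm{rec}\big)\,U\,(\mathrm{rec}\wedge X^RGa)\Big).$$
As records cannot overlap, $\mathrm{Fmt}$ says that records follow one another without gaps until a tail $\mathbf a^\omega$ begins. This gives (2).

Next we define translations $P^*$ and $E^\circ$. They commute with $\wedge$ and $\vee$, and otherwise are given by
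$$\begin{aligned}
p^*=p^\circ&=X^3p, & \Delta^*&=\textstyle\bigvee_{k\in\Delta}\mathrm{lab}_k,\\
(XP)^*&=X^R(\mathrm{rec}\wedge P^*), & (P_1UP_2)^*&=(\mathrm{off}\vee P_1^*)\,U\,(\mathrm{rec}\wedge P_2^*),\\
\Delta^\circ&=\neg(\overline\Delta)^*, & (\neg P)^\circ&=\neg P^*,\\
(XE)^\circ&=X^R(\neg\mathrm{off}\wedge E^\circ), & (\Delta\,U\,E)^\circ&=\Delta^\circ\,U\,(\neg\mathrm{off}\wedge E^\circ),
\end{aligned}$$
$$((\Delta\wedge\widehat p\,)\,U\,E)^\circ=(\Delta^\circ\wedge p)\,U\,(\neg\mathrm{off}\wedge E^\circ).$$
By induction, under a standard assignment a formula holds at a record iff its translation holds at the start of that record. For the last two clauses, note that $\Delta^\circ$ is true at every position that does not start a record. The guard $p$ is tested on all states of the records passed, which is the meaning of $\widehat p$.

The formula $E^\circ$ is untied, and $a,b$ occur only negatively in it. So $\chi_E=\mathrm{no}(E^\circ)$ satisfies (3). Claim (1) is immediate. ∎

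### 3.3 Triangles

**Definition 3.3 (Triangle).** A *triangle* $\mathcal T$ consists of a finite alphabet $\Gamma$, a border symbol $\flat\in\Gamma$, a map $f:\Gamma^2\to\Gamma$, and a set $\Gamma_!\subseteq\Gamma$ of *signals*. Its first row is $\rho_1=\flat$. If $\rho_m=\gamma_1\cdots\gamma_m$, then
$$\rho_{m+1}=\flat\,f(\gamma_1,\gamma_2)\cdots f(\gamma_{m-1},\gamma_m)\,\flat.$$
We write $J$ for the set of all $m$ such that $\rho_m$ contains a signal.

A *signalling machine* is a deterministic one-tape Turing machine with a total transition function and some designated states. It runs forever from the blank tape, and *signals* whenever it is in a designated state.

**Lemma 3.4.** *From a signalling machine $M$ one can compute a triangle of polynomial size with $J=\{2t+3\mid M\text{ signals at time }t\}$.*

*Proof.* Let $\Omega$ be the set of cell contents, that is, tape symbols possibly paired with a machine state. Take $\Gamma=\{\flat\}\sqcup\Omega\sqcup\Omega^2$. Let $f(\flat,\flat)$ be the initial content of cell $0$, and let $f(c,c')=(c,c')$ for $c,c'\in\Omega$. Let $f((c,c'),(c',c''))$ be the next content of a cell holding $c'$ between $c$ and $c''$. Next to a member of $\Omega$ or $\Omega^2$, read $\flat$ as a blank or a pair of blanks, respectively. The remaining values of $f$ are arbitrary.

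By induction, row $2t+3$ shows cells $-t,\dots,t$ at time $t$ between two borders. All other rows contain only borders and pairs. Let $\Gamma_!$ consist of the members of $\Omega$ that carry a designated state. ∎

### 3.4 The Formula of a Triangle

Fix a triangle $\mathcal T$, and take the labels
$$\Lambda=\Gamma\sqcup\{\#_0,\#_1,\pi_0,\pi_1,\mathsf{edge},\mathsf{end}\},\qquad H=\{\#_0,\#_1\}.$$
A record labelled $\#_i$ is a *header of type* $i$. A *block* consists of a header and all following records up to, but excluding, the next header. We identify a block with its header, and call the first block the *root*.

The *list* of a block $t$ is the maximal run of $\Gamma$-labelled records immediately after its header. We write $\ell(t)$ for the set of data in the list. The *pool* $B_i(t)$ is the set of data of the $\pi_i$-labelled records in the block, and $B(t)=B_0(t)\cup B_1(t)$.

The following abbreviations are meant to be evaluated at headers:
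$$\begin{aligned}
\mathrm{Pool}_i(p)&=X(\overline H\,U\,(\pi_i\wedge p)),\\
\mathrm{Has}&=X(\Gamma\,U\,(\Gamma\wedge z))\vee\mathrm{Pool}_0(z)\vee\mathrm{Pool}_1(z),\\
\mathrm{Parent}_i&=H\wedge X\big((\Gamma\wedge\widehat s\,)\,U\,(\Gamma\wedge x\wedge X\mathsf{end})\big)\wedge\mathrm{Pool}_i(y),\\
\mathrm{After}(P)&=X\big((\Gamma\wedge s)\,U\,(\Gamma\wedge x\wedge XP)\big),\\
\mathrm{Child}&=\mathrm{After}(\Gamma\wedge y\wedge X\mathsf{end}),\\
\mathrm{Deep}&=\mathrm{After}(\Gamma\wedge X\Gamma).
\end{aligned}$$
Intuitively, $x$ marks the last entry of a list, $s$ marks the earlier entries, and $y$ marks a pool element. Then $\mathrm{Child}$ recognizes the extension of the list by that element, and $\mathrm{Deep}$ recognizes extensions by two or more entries.

An *$i$-test* is one of the following pairs $(E,\theta)$. The pattern $E$ reads information from a parent, and $\theta$ checks it in a child.

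- **(T1)** $E=\mathrm{Pool}_i(z)$ and $\theta=\mathrm{Has}$.
- **(T2)** For each $\gamma,\gamma'\in\Gamma$,
$$\begin{aligned}E&=X\big((\Gamma\wedge\widehat r\,)\,U\,(\gamma\wedge z\wedge X(\gamma'\wedge z'))\big),\\ \theta&=X\big((\Gamma\wedge r)\,U\,(\Gamma\wedge z\wedge X(f(\gamma,\gamma')\wedge z'))\big).\end{aligned}$$
- **(T3)** $E=\Lambda$ and $\theta=X\flat\wedge X(\Gamma\,U\,(\flat\wedge X\mathsf{end}))$.

**Definition 3.5 (Admissible Code).** A code is *admissible* if it avoids the following patterns, where (A4) is included for each $i\in\{0,1\}$ and each $i$-test $(E,\theta)$.

- **(A1)** $\neg\big(\overline H\,U\,(H\wedge X(\flat\wedge X\mathsf{end}))\big)$
- **(A2)** $(\overline H\,U\,z)\wedge\neg\big(\overline H\,U\,(H\wedge\mathrm{Has})\big)$
- **(A3)** $F\big(H\wedge X(\overline H\,U\,\pi_1)\wedge\neg X(\Gamma\,U\,\Gamma_!)\big)$
- **(A4)** $F\Big(\mathrm{Parent}_i\wedge E\wedge\neg X\big[(\overline{\#_i}\vee\mathrm{Deep}\vee\theta)\ U\ (\#_i\wedge\mathrm{Child}\wedge\theta)\big]\Big)$

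Let $V$ be the set of data of the records up to and including the first header. Avoiding (A1) means that the root exists and that its list is a single record labelled $\flat$, followed by $\mathsf{end}$. Avoiding (A2) then means that $V\subseteq\ell(\mathrm{root})\cup B(\mathrm{root})$. Avoiding (A3) means that $B_1(t)$ is empty unless the list of $t$ contains a signal.

Let $\sigma_{\mathcal T}$ be the conjunction of $\neg(a\wedge\neg FGa)$, of $\chi$, and of the formulas $\chi_E$ for all these patterns. It is a Sahlqvist formula. Among paths with $w_0\neq w_1$, it is valid exactly on the admissible codes.

An admissible code also describes a directed graph on $V$. Each $\mathsf{edge}$-labelled record before the root gives an edge from its datum to the datum of the next record. The *source* is the datum of the first record, and the *target* is the datum of the root's header. A set of states *separates* if it contains the source, is closed under edges, and omits the target.

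Put $\eta=\neg\mathrm{off}\wedge H^\circ\wedge\neg X^3q$ and
$$\lambda=\mathrm{no}\Big(X^3q\ \wedge\ (\neg H^*\,U\,\eta)\ \wedge\ \big[\big(\neg(\mathsf{edge}^*\wedge X^3q)\vee X^{R+3}q\big)\,U\,\eta\big]\Big),$$
$$\phi_{\mathcal T}=\sigma_{\mathcal T}\wedge\lambda .$$

**Lemma 3.6.** *The formula $\phi_{\mathcal T}$ is almost Sahlqvist, has nine atoms, and has length polynomial in $K=|\Lambda|$. It is valid on an admissible code iff no set separates, that is, iff the target is reachable from the source.*

*Proof.* The only exceptional guard is the last one in $\lambda$. The atoms are $a,b,q,r,s,x,y,z,z'$. There are $O(K^2)$ patterns, each with a bounded number of operators, which gives the bound on the length.

Evaluate the argument of $\mathrm{no}$ in $\lambda$ at position $2$, under a standard assignment. The first conjunct puts the source in $h(q)$. The second says that $\eta$ holds at the first header, so that the target is outside $h(q)$. Given this, and since $\eta$ holds only at headers, the third says exactly that $h(q)$ is closed under edges. ∎

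## 4 Limitation Theorems

In this section we show how the set $J$ controls the existence and the length of correspondents of $\phi_{\mathcal T}$. The theorems then follow by choosing suitable machines.

### 4.1 Main Lemma

Fix an admissible code. Let $d_1$ be the datum in the list of the root, and put $V'=V\setminus\{\mathbf a,\mathbf b,d_1\}$. A block is *good of depth* $m$ if its list is followed by $\mathsf{end}$, has labels $\rho_m$, and has distinct data $d_1,d_2,\dots,d_m$ with $d_2,\dots,d_m\in V'$. The root is good of depth $1$. Other blocks need not be good.

**Lemma 4.1 (Main Lemma).** *Let $t$ be a good block with list data $d_1,\dots,d_m$, and let $d\in(B_i(t)\cap V')\setminus\ell(t)$. Then there is a good block $t'$ with list data $d_1,\dots,d_m,d$ such that $B_i(t)\subseteq\ell(t')\cup B(t')$.*

*Proof.* Put $S_1=\emptyset$, and $S_j=\{\mathbf a,\mathbf b,d_1,\dots,d_{j-1}\}$ for $1<j\le m$. Then $d_j\notin S_j$ for every $j$. Fix
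$$h(s)=S_m,\qquad h(x)=\{d_m\},\qquad h(y)=\{d\}.$$
These values make $\mathrm{Parent}_i$ true at $t$. By (A4) for test (T3), some later header satisfies $\#_i\wedge\mathrm{Child}$. Let $t'$ be the first one. It does not depend on the values of $r,z,z'$.

As $d_m\notin S_m$, the record matched by $x$ in $\mathrm{After}$ must be the first list entry with datum outside $S_m$. $\mathrm{Child}$ requires exactly one further entry, while $\mathrm{Deep}$ requires at least two. Hence $\mathrm{Deep}$ is false at $t'$.

Now take any $i$-test $(E,\theta)$, and any values of $r,z,z'$ that make $E$ true at $t$. The Until in (A4) has a witness, which is $t'$ or a later header. In the first case, $\theta$ holds at $t'$. In the second case, $t'$ satisfies $\overline{\#_i}\vee\mathrm{Deep}\vee\theta$, and so again $\theta$. Thus the single block $t'$ passes all the tests.

Test (T1), with $h(z)$ ranging over the singletons in $B_i(t)$, gives $B_i(t)\subseteq\ell(t')\cup B(t')$.

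Write $\rho_m=\gamma_1\cdots\gamma_m$. For $j<m$, apply (T2) for $\gamma_j,\gamma_{j+1}$, with $h(r)=S_j$, $h(z)=\{d_j\}$ and $h(z')=\{d_{j+1}\}$. It shows that the first entry of $t'$ with datum outside $S_j$ has datum $d_j$, and is followed by $\langle f(\gamma_j,\gamma_{j+1}),d_{j+1}\rangle$. By induction on $j$, this first entry is the $j$-th one. For $j=1$ this holds because $S_1$ is empty. For $j>1$ it holds because the list is already known to begin with the data $d_1,\dots,d_j$.

Consequently the first entry with datum outside $S_m$ is the $m$-th one. This is also true for $m=1$. By $\mathrm{Child}$, the list data of $t'$ are exactly $d_1,\dots,d_m,d$, and $\mathsf{end}$ follows. The inner labels have been determined above, and (T3) makes the two outer labels $\flat$. So the labels are $\rho_{m+1}$. ∎

### 4.2 Finitely Many Signals

**Proposition 4.2.** *If $J$ is finite, then $\phi_{\mathcal T}$ has a correspondent.*

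*Proof.* Fix an admissible code and a set $Z\subseteq V'$. Call a good block $t$ *suitable* if $\ell(t)\subseteq Z\cup\{d_1\}$. We claim that, for suitable $t$ of depth $m$, the set $\ell(t)\cup(Z\cap B(t))$ is covered by the lists of at most $2^{|J\cap[m,\infty)|}$ suitable blocks.

We use induction on $|Z\setminus\ell(t)|$. If $Z\cap B(t)\subseteq\ell(t)$, then $t$ alone suffices. Otherwise, for each $i$ such that $(Z\cap B_i(t))\setminus\ell(t)$ is nonempty, apply the Main Lemma to one element of this set. We obtain a suitable block $t_i$ of depth $m+1$ with
$$\ell(t)\cup(Z\cap B_i(t))\subseteq\ell(t_i)\cup(Z\cap B(t_i)).$$
By (A3), the case $i=1$ arises only if $m\in J$. The induction hypothesis for these one or two blocks proves the claim.

By (A2), $Z\subseteq B(\mathrm{root})$. So $Z\cup\{d_1\}$ is the union of at most $2^{|J|}$ sets $\ell(t)$. Therefore every subset of $V$ has the form
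$$\Big(\big(\ell(t_1)\cup\dots\cup\ell(t_{2^{|J|}})\big)\setminus\{d_1\}\Big)\cup Y,\qquad Y\subseteq\{\mathbf a,\mathbf b,d_1\}.\tag{1}$$

On codes, the records and their labels are first-order definable by comparing states with positions $0$ and $1$. So are lists, edges, the source, the target and $d_1$. Hence there is a sentence $\mathrm{Sep}$ saying that some set of the form (1) separates. It quantifies over $2^{|J|}$ headers and distinguishes eight cases for $Y$. If any set separates, then so does its intersection with $V$. Thus, on admissible codes, $\mathrm{Sep}$ holds iff some set separates.

Let $\alpha$ be the correspondent of $\sigma_{\mathcal T}$ given by Proposition 2.5. Recall that $\lambda$ is valid whenever $w_0=w_1$. By Lemma 3.6, the sentence $\alpha\wedge(0\sim1\vee\neg\mathrm{Sep})$ is a correspondent of $\phi_{\mathcal T}$. ∎

### 4.3 Frequent Signals

We use Håstad's theorem [10] in the following form. Circuits consist of alternating levels of unbounded fan-in AND and OR gates, with literals as inputs.

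> There is an absolute constant $n_0$ such that, for $\delta\ge2$ and $n>n_0^{\delta}$, every circuit of depth $\delta$ computing the parity of $n$ bits has size at least $2^{n^{1/(\delta-1)}/100}$.

**Proposition 4.3.** *There is an absolute constant $C$ with the following property. If $\phi_{\mathcal T}$ has a correspondent of length $k$ over eventually constant paths, then for every $m\geq 1$,*
$$|J\cap[1,m]|\le C\,k\log(kmK).$$

*Proof.* Let $\alpha$ be the correspondent and $g=|J\cap[1,m]|$. We may assume $g\ge3$. Put $n=2^{g-1}-1$ and $D=\{0,\dots,n\}\times\{0,1\}$, so that $|D|=2^g$. Choose distinct states $\mathbf a,\mathbf b\notin D$. We construct short admissible codes on which $\alpha$ computes parity.

*Step 1: a tree.* A node of depth $j$ carries a list with labels $\rho_j$, and a set $B\subseteq D$ partitioned into $B_0$ and $B_1$. The partition is as even as possible if $j\in J$. Otherwise $B_1=\emptyset$.

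The root has depth $1$, type $0$, list datum $\mathbf a$ and set $D$. A node has one child of type $i$ for each $d\in B_i$. The list data of this child are those of its parent followed by $d$, and its set is $B_i\setminus\{d\}$.

At a depth in $J$, each child's set has at most $\lceil|B|/2\rceil-1<|B|/2$ elements. Hence any node of depth $m+1$ has an empty set, and the tree has at most $2^{g(m+1)}$ nodes.

*Step 2: the codes.* For $u\in\{0,1\}^n$, the code $w^u$ begins with the records
$$\langle\mathsf{edge},(j-1,c)\rangle\ \langle\mathsf{end},(j,c\oplus u_j)\rangle\qquad(1\le j\le n,\ c\in\{0,1\}),$$
in lexicographic order of $(j,c)$. It continues with one block for each node of the tree, in preorder. A block consists of a header of the node's type, its list, an $\mathsf{end}$ record, and a record $\langle\pi_i,d\rangle$ for each $i$ and each $d\in B_i$. The root's header has datum $(n,0)$, and all unspecified data are $\mathbf a$.

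Each block has at most $2^g+3$ records, and $g\le m$. So $w^u$ consists of a prefix of length $L$, with $L$ independent of $u$, followed by $\mathbf a^\omega$, where
$$\log L=O(m^2+\log K).\tag{2}$$

*Step 3: admissibility.* Patterns (A1)–(A3) are avoided by construction, as $V=D$. For (A4), suppose that an arbitrary assignment $h$ makes $\mathrm{Parent}_i\wedge E$ true at a block $t$. Then the last list datum of $t$ is in $h(x)$, the earlier ones are in $h(s)$, and some $d\in B_i(t)$ is in $h(y)$.

Every child of $t$ of type $i$ satisfies $\theta$:

- for (T1), its list and pools contain $B_i(t)$;
- for (T2), its list data extend those of $t$, and its $(j+1)$-th label is obtained by applying $f$ to the $j$-th and $(j+1)$-th labels of $t$;
- for (T3), its outer labels are $\flat$.

In particular, the child associated with $d$ satisfies $\#_i\wedge\mathrm{Child}\wedge\theta$. Any header of type $i$ strictly between $t$ and this child belongs to a descendant of $t$. If that descendant is a child, it satisfies $\theta$. Otherwise it satisfies $\mathrm{Deep}$. All remaining records in between satisfy $\overline{\#_i}$. So the Until in (A4) holds, and $w^u$ is admissible.

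The target $(n,0)$ is reachable from the source $(0,0)$ iff $u$ has even parity. By Lemma 3.6, $\alpha$ holds on $w^u$ iff $u$ has even parity.

*Step 4: a circuit.* Put $L_j=L+j2^{k+1}$. We may restrict each quantifier of nesting depth $j\geq1$ in $\alpha$ to positions below $L_j$. Indeed, $w^u$ is a word over a finite alphabet, and $\sim$ is definable from its letters without quantifiers. The words $\mathbf a^e$ with $e\ge2^k$ agree on all sentences of quantifier rank $k$, and such agreement is preserved by concatenation [14, Ch. 3]. So, over parameters below $L_{j-1}$, all positions from $L_j-1$ onwards satisfy the same formulas of rank at most $k$.

Now replace the restricted quantifiers by AND and OR gates. Order and equality atoms become constants. The state at each position depends on at most one bit of $u$, so each atom $i\sim i'$ becomes a function of at most two bits. After pushing negations down and levelling, we obtain a parity circuit of depth $\delta=O(k)$ and size $L_k^{O(k)}$.

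If $n\le n_0^\delta$, then $g=O(k)$. Otherwise Håstad's theorem and (2) give
$$n^{1/(\delta-1)}=O\big(k\,(k+m^2+\log K)\big).$$
Taking logarithms yields $g=O(k\log(kmK))$. All the constants are absolute. ∎

### 4.4 The Theorems

For a signalling machine $M$, we write $\phi_M$ for the formula of the triangle given by Lemma 3.4. It is computable from $M$ and has length polynomial in $|M|$.

**Theorem 4.4 (Undecidability).** *The set of almost Sahlqvist formulas that have a correspondent is $\Sigma^0_2$-hard, already for nine atoms. For correspondents over ultimately periodic paths, it is $\Sigma^0_2$-complete.*

*Proof.* Finiteness of the $e$-th recursively enumerable set $W_e$ is $\Sigma^0_2$-complete [17]. Let $M_e$ work in stages. At stage $n$, it silently simulates the first $n$ steps of a repetition-free enumeration of $W_e$. If step $n$ produces an element, it then signals for at least $n$ steps. We can arrange that stage $n$ ends within time polynomial in $n$.

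If $W_e$ is finite, then so is $J$, and $\phi_{M_e}$ has a correspondent by Proposition 4.2. If $W_e$ is infinite, then for infinitely many $n$ there is $m=n^{O(1)}$ with $|J\cap[1,m]|\ge n$. By Proposition 4.3, $\phi_{M_e}$ then has no correspondent, even over eventually constant paths. This proves both hardness claims.

An ultimately periodic path has a finite description and finitely many states. Both the validity of an LTL formula and the truth of a first-order sentence on it are decidable, by the usual translations into Büchi automata. So "some sentence agrees with $\phi$ on every ultimately periodic path" is a $\Sigma^0_2$ statement. ∎

**Theorem 4.5 (Length of Correspondents).** *From a one-tape Turing machine $M$ one can compute an almost Sahlqvist formula of length polynomial in $|M|$ with the following property. If $M$ halts on the blank tape after $t\geq1$ steps, then the formula has a correspondent, and every correspondent has length $\Omega(t/\log(t+|M|))$.*

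*Hence no computable function of the length of an almost Sahlqvist formula bounds the length of its shortest correspondent, when one exists.*

*Proof.* Let $M'$ run $M$, signal at each step before $M$ halts, and then idle silently. Then $J=\{3,5,\dots,2t+1\}$, so $\phi_{M'}$ has a correspondent. By Proposition 4.3, the length $k$ of any correspondent satisfies
$$t\le Ck\log\big(k(2t+1)K\big).$$
Either $k>t$, or the logarithm is $O(\log(t+|M|))$. This gives the lower bound. A computable bound on $k$ would give a computable bound on $t$, and so decide the halting problem. ∎

**Theorem 4.6 (No Complete Class).** *Let $\mathcal C$ be a recursively enumerable class of LTL formulas, each of which has a correspondent. From an index for $\mathcal C$ one can compute an almost Sahlqvist formula that has a correspondent and is path-equivalent to no member of $\mathcal C$.*

*Proof.* For a program $e$, let $M_e$ now be the machine that runs $e$ silently, and signals forever once $e$ halts. If $e$ does not halt, then $J=\emptyset$, and $\phi_{M_e}$ has a correspondent. If $e$ halts, then $|J\cap[1,m]|\ge m/2-O(1)$, and $\phi_{M_e}$ has none by Proposition 4.3.

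By Lemma 2.3, we can search effectively for a member of $\mathcal C$ that is path-equivalent to a given formula. The recursion theorem [17] therefore provides, effectively in the index of $\mathcal C$, a program $e$ that halts iff $\phi_{M_e}$ is path-equivalent to a member of $\mathcal C$.

If $e$ halted, then $\phi_{M_e}$ would inherit a correspondent from that member, which is impossible. So $e$ does not halt, and $\phi_{M_e}$ is the required formula. ∎

**Remark 4.7.** Theorem 4.6 applies to every effective grammar that is sound for correspondence in the sense of Definition 2.1. It also applies to the set of inputs on which a sound correspondence algorithm succeeds, even if the algorithm diverges on other inputs.

### 4.5 Example

Consider the tree in the proof of Proposition 4.3, built on the set $\{1,2,3\}$, and omit the root's datum from all lists. If there are no signals, the lists appear in the order
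$$\varepsilon,\ 1,\ 12,\ 123,\ 13,\ 132,\ 2,\ 21,\ 213,\ 23,\ 231,\ 3,\ 31,\ 312,\ 32,\ 321.$$
Every subset is named by a position of the path. If the root is allowed to split its pool into $\{1,2\}$ and $\{3\}$, then the lists $\varepsilon,1,12,2,21,3$ suffice. The set $\{1,3\}$ now needs two positions to name it, and each further signal can double the number of positions needed.

For a concrete instance, let $M$ search silently for a contradiction in ZFC, and signal forever if it finds one. Then $\phi_M$ has a correspondent iff ZFC is consistent. In that case, the correspondent is the explicit sentence of Proposition 4.2 for $J=\emptyset$.

## 5 Conclusions

We have shown that, for LTL on paths with state assignments, the Sahlqvist class of Li and Belardinelli lies at a sharp boundary. Boxed guards and negative guards give correspondents of polynomial length. One disjunction of the two makes the existence of a correspondent $\Sigma^0_2$-hard, and removes every computable bound on its length. Every sound effective class can be properly enlarged, and none is complete, even up to path-equivalence.

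We have determined the exact degree of the correspondence problem only over ultimately periodic paths. Over all paths we have a lower bound, and we do not know whether the problem is arithmetical. Our lower bounds also use the fact that a correspondent quantifies over the positions of the given path. They do not cover languages that quantify over the other paths of a transition system.
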